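# Sharp Step Sizes for Incremental Aggregated Riemannian PCA under Worst-Case Visiting Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the incremental aggregated Riemannian gradient method for distributed PCA (IARG-PCA), run on $N$ agents with a constant step size and worst-case delays of at most $T$. Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ be the covariance eigenvalues, $\Delta=\lambda_1-\lambda_2$, and $\alpha\in(0,1/\sqrt2]$ a lower bound on the initial overlap with the leading eigenvector. Let $M\le1+\log_2(\lambda_1/\Delta)$ count the dyadic scales occupied by the gaps $\lambda_1-\lambda_k$. We prove linear convergence for all step sizes up to order $\alpha/(T\lambda_1\sqrt M)$. On the complete network this order is optimal for every covariance with $M\ge3$ and $\lambda_d\le\lambda_1/2$, provided $N\gtrsim M$ and $T\ge2N$. The worst-case iteration complexity is then $\Theta\big(\frac{T\lambda_1\sqrt M}{\alpha\Delta}\log\frac1{\alpha\epsilon}\big)$. The obstruction is that a visiting order, chosen with knowledge of the initial point, can steer the method to a non-leading eigenvector. The step size limit also depends on the network. On a ring, for large $M$, $\alpha\le1/M$, $N\gtrsim M^2$ and $T\ge4N$, the factor $\sqrt M$ becomes $\log M$, and this is again sharp.

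## 1 INTRODUCTION

Principal component analysis (PCA) seeks the direction of largest variance in a dataset. When agent $i\in[N]$ holds a block $X_i$ of the $n$ samples, the problem is

$$\min_{w\in\mathbb S^{d-1}}-w^\top Aw,\qquad A=\sum_{i=1}^NB_i,\qquad B_i=\tfrac1nX_iX_i^\top. \tag{1}$$

Wang et al. (2023) proposed IARG-PCA for this problem. A token walks over the network, refreshes one stored Riemannian gradient per iteration, and moves along the sum of the stored gradients. Their guarantee is deterministic and covers every visiting order with delays at most $T$. Suppose the squared sample norms are at most $R$ and the initial overlap with the leading eigenvector is at least $1/\sqrt2$. They show that a step size of order $\Delta/(TR^2)$ reaches accuracy $\epsilon$ in $O(TR^2\Delta^{-2}\log(1/\epsilon))$ iterations.

That paper asks whether $\Delta^{-2}$ can be reduced to $\Delta^{-1}$. It remarks that smaller overlaps can be handled by an overlap-dependent step size. It also reports the same complexity for rings as for complete networks. We determine how far a guarantee of this kind can be improved in the eigengap and the overlap, and show that the network matters.

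### 1.1 Our Contributions

Our bounds involve the number $M$ of dyadic scales occupied by the gaps $\lambda_1-\lambda_k$, defined in Section 3.

- **Convergence from any overlap $\alpha>0$.** Step sizes up to order $\alpha/(T\lambda_1\sqrt M)$ give linear convergence. Under the assumptions of Wang et al. (2023), this yields $O(TR\Delta^{-1}\log(1/\epsilon))$ iterations.
- **A matching lower bound for each covariance matrix.** On a large enough complete network, no larger order of step size is safe if $M\ge3$ and $\lambda_d\le\lambda_1/2$. For gaps of the form $2^{-j}\lambda_1$, the optimal dependence on the eigengap is therefore $\frac{\lambda_1}{\Delta}\sqrt{\log(\lambda_1/\Delta)}$, even from overlap $1/\sqrt2$.
- **A different threshold on rings.** For $\alpha\le1/M$ and large enough $M$, $N$ and $T$, the step size limit on a ring is $\Theta(\alpha/(T\lambda_1\log M))$.

The lower bounds concern IARG-PCA with a constant step size. As the original guarantee allows, the visiting order may depend on the data and the initial point.

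### 1.2 Related Works

**Incremental Aggregation:** For strongly convex problems, Vanli et al. (2018) obtain a complexity linear in the delay and the condition number. The strongest earlier result we know for PCA is by Wang et al. (2026), whose method for $k$-dimensional eigenspaces reduces to IARG-PCA when $k=1$. Suppressing scale factors, they prove $O(T\Delta^{-3/2}\log(1/(\Delta\epsilon)))$ iterations from a prescribed basin and $O(T\Delta^{-1}\log(1/\epsilon))$ inside a local region. For $k=1$, we obtain the latter rate on bounded data from every fixed positive overlap, together with lower bounds.

**Saddle Points and Adversaries:** Many first-order methods avoid strict saddles from almost every start (Lee et al., 2019). Byzantine workers can force convergence to a saddle by corrupting gradients (Yin et al., 2019). Shumailov et al. (2021) show that reordering honest data can disrupt SGD. Our construction also changes only the order, and it locates the step size at which this becomes possible.

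**Path Lengths and Orthogonal Series:** Gupta et al. (2021) prove that gradient descent on a quadratic with condition number $\chi$ has worst-case path length $\Theta(\min\{\sqrt d,\sqrt{\log\chi}\})$, relative to the initial distance. This is the source of our factor $\sqrt M$, and inequality (9) below is a weighted version of their upper bound. The complete-network construction uses a theorem of Kashin (1977). The ring analysis adapts the Rademacher–Menshov chaining argument and the Hilbert-matrix example showing its sharpness (see Kashin and Saakyan, 1989).

## 2 ALGORITHM AND NETWORK MODEL

A *splitting* of $A$ is a list of positive semidefinite matrices $B_1,\dots,B_N$ with sum $A$. Every splitting arises from mean-centered data: factor each $B_i$, include each sample with both signs, and rescale.

For symmetric $B$, let $z_B(w)=Bw-(w^\top Bw)w$. Starting from a unit vector $w^0$, IARG-PCA iterates

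$$g^t=\sum_{i=1}^Nz_{B_i}(w^{\tau_i(t)}),\qquad w^{t+1}=\frac{w^t+\eta g^t}{\|w^t+\eta g^t\|}. \tag{2}$$

The stored gradients are initially evaluated at $w^0$, as in the analyses of Wang et al. (2023, 2026). We do not treat the variant in which they start at zero.

A *walk* is a sequence of agents $j(0),j(1),\dots$ in which consecutive agents are equal or adjacent. It defines $\tau_i(t)$ as the last $s\le t$ with $j(s)=i$, or $0$ if there is none. A walk on the complete network is a *reshuffling* if each epoch $j(kN),\dots,j(kN+N-1)$ is a permutation of the agents. A reshuffling has delays at most $2N-2$.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The notation $O(\cdot)$ hides only such constants, and for vectors it bounds the Euclidean norm.

## 3 MAIN RESULTS

We make two standing assumptions.

**Assumption 1.** *The matrix $A$ has orthonormal eigenvectors $v_1,\dots,v_d$ with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$.*

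**Assumption 2.** *For an integer $T\ge1$, we have $(t-T)_+\le\tau_i(t)\le t$ for all $i$ and $t$.*

Put $\nu_1=\Delta$, and let $\nu_{j+1}$ be the smallest gap $\lambda_1-\lambda_k$ that is at least $2\nu_j$, as long as one exists. Let $M$ be the number of terms. The intervals $[\nu_j,2\nu_j)$ cover all positive gaps. Since $\nu_j\le\lambda_1/2$ for $j<M$,

$$M\le\min\{1+\log_2(\lambda_1/\Delta),\ 2\operatorname{tr}(A)/\lambda_1\}. \tag{3}$$

We measure the error by $\mathcal E_t=1-\langle w^t,v_1\rangle^2$.

**Theorem 1.** *Suppose that $|\langle w^0,v_1\rangle|\ge\alpha>0$ and $0<\eta\le\alpha/(416\,T\lambda_1\sqrt M)$. Then for all $t$,*

$$\mathcal E_t\le\frac{16}{\alpha^2}\Big(1-\frac{\eta\Delta}2\Big)^{2t}. \tag{4}$$

**Remark 1.** If the squared sample norms are at most $R$, then $\operatorname{tr}(A)\le R$, and (3) gives $\lambda_1\sqrt M\le\sqrt2R$. For $\alpha=1/\sqrt2$ we may thus take $\eta=1/(832TR)$, which does not involve the eigengap. The complexity is $O(TR\Delta^{-1}\log(1/\epsilon))$.

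The next theorem shows what can happen with a slightly larger step size.

**Theorem 2.** *Let $A$ have $M\ge3$, and let $N\ge CM$ and $0<\alpha\le1/\sqrt2$. There are a splitting of $A$ and a point $w^0$ with $\langle w^0,v_1\rangle=\alpha$ such that, whenever*

$$C\alpha/\sqrt M\le\eta N\lambda_1\le c,$$

*some reshuffling makes $w^t$ converge to an eigenvector orthogonal to $v_1$.*

Fix $A$, $T$, $\alpha$ and a network. Call $\eta$ *safe* if $\mathcal E_t\to0$ for every splitting, every $w^0$ with $|\langle w^0,v_1\rangle|\ge\alpha$, and every walk satisfying Assumption 2. Let $K(\eta,\epsilon)$ be the worst case, over the same choices, of the first $t$ with $\mathcal E_t\le\epsilon$.

**Corollary 1.** *Let $A$ have $M\ge3$ and $\lambda_d\le\lambda_1/2$. Consider the complete network with $N\ge CM$, $T\ge2N$ and $0<\alpha\le1/\sqrt2$. Then no step size $\eta\ge C\alpha/(T\lambda_1\sqrt M)$ is safe, and for $0<\epsilon\le1/4$,*

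$$\min_{\eta\text{ safe}}K(\eta,\epsilon)=\Theta\Big(\frac{T\lambda_1\sqrt M}{\alpha\Delta}\log\frac1{\alpha\epsilon}\Big).$$

The vulnerable initial points can be typical ones.

**Corollary 2.** *Let $d=2\ell+1\ge C$, $A=\operatorname{Diag}(1,\frac34I_\ell,\frac12I_\ell)$ and $N\ge Cd$. There is a splitting for which the following holds whenever $C/\sqrt d\le\eta N\le c$. With probability at least $0.9$ over a uniformly random $w^0$, some reshuffling depending on $w^0$ gives $\mathcal E_t\to1$.*

On a ring the recently visited agents always form an arc, which restricts what the order can do.

**Theorem 3.** *Let the network be a ring.*

*(i) If $|\langle w^0,v_1\rangle|\ge\alpha$ with $0<\alpha\le M^{-1/2}$, and $0<\eta\le c\alpha/(T\lambda_1\log(2M))$, then (4) holds for every walk satisfying Assumption 2.*

*(ii) Let $A$ have $M\ge C$, and let $N\ge CM^2$, $T\ge4N$ and $0<\alpha\le1/M$. Then no step size in the nonempty range $C\alpha/\log M\le\eta T\lambda_1\le c/M$ is safe.*

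Define the *step size limit* as the largest $\bar\eta$ such that all $\eta<\bar\eta$ are safe. Under the conditions of (ii), it is $\Theta(\alpha/(T\lambda_1\log M))$.

## 4 PROOF OF THEOREM 1

We show that a rescaled iterate performs gradient descent on a convex quadratic, with relative error $O(\eta T)$. The exact dynamics conserve its $v_1$-coordinate. The loss in that coordinate is therefore at most the relative error times the path length.

In all proofs we rescale the $B_i$ and $\eta$ so that $\lambda_1=1$. Write $x_\perp$ for the projection of $x$ onto $v_1^\perp$, and set

$$H=I-A,\qquad\delta_t=(w^t)^\top Hw^t,\qquad G^t=z_A(w^t)=\delta_tw^t-Hw^t,\qquad e^t=g^t-G^t.$$

Then $G^t\perp w^t$ and $\|G^t\|\le\|Hw^t\|\le1$.

### 4.1 Bounding the Aggregation Error

The Jacobian of $z_B$ at $w$ is given by

$$J_Bx=Bx-(w^\top Bw)x-2(w^\top Bx)w.$$

Let $B(s,u)=\sum_{i:\tau_i(s)\le u}B_i$, so that $0\preceq B(s,u)\preceq I$.

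**Lemma 1.** *Let $h=\eta T\le1/24$. For all $t$,*

$$\|e^t\|\le24h\|G^t\|. \tag{5}$$

*For $s\ge0$ with $|s-t|\le T$,*

$$G^s=G^t+O(h\|G^t\|),\qquad w^{s+1}-w^s=\eta G^t+O(\eta h\|G^t\|). \tag{6}$$

*For $t\le s\le t+T$, with Jacobians taken at $w^t$,*

$$e^s=-\eta\sum_{u=(s-T)_+}^{s-1}J_{B(s,u)}G^t+O(h^2\|G^t\|). \tag{7}$$

The proof is in Appendix A.1. Now define $y^0=w^0$, $r_t=\|y^t\|$ and $y^{t+1}=(1-\eta\delta_t)r_t(w^t+\eta g^t)$. Then $y^t=r_tw^t$. Expanding the product and using (5) gives

$$y^{t+1}=(I-\eta H)y^t+\eta f^t,\qquad f^t=r_t(e^t-\eta\delta_tg^t),\qquad\|f^t\|\le26h\|Hy^t\|. \tag{8}$$

### 4.2 Bounding the Path Length

**Lemma 2.** *Let $\gamma=1-\eta\Delta/2$ and $h\sqrt M\le1/208$. For every vector $x$ and time $s$,*

$$\sum_{t\ge0}\eta\gamma^{-t-1}\|H(I-\eta H)^tx\|\le4\sqrt M\|x\|, \tag{9}$$

$$\sum_{t\ge s}\eta\gamma^{s-t}\|Hy^t\|\le8\sqrt M\,r_s. \tag{10}$$

*Proof.* Let $x_j$ be the component of $x$ on the eigenvalues of $H$ in $[\nu_j,2\nu_j)$. Its contribution to (9) is at most

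$$2\eta\nu_j\|x_j\|\sum_{t\ge0}\gamma^{-t-1}(1-\eta\nu_j)^t=\frac{2\nu_j\|x_j\|}{\nu_j-\Delta/2}\le4\|x_j\|.$$

The Cauchy–Schwarz inequality gives (9).

Let $\Lambda$ be a partial sum of (10). By (8),

$$y^t=(I-\eta H)^{t-s}y^s+\sum_{u=s}^{t-1}(I-\eta H)^{t-1-u}\eta f^u.$$

Applying (9) to each term gives $\Lambda\le4\sqrt M(r_s+26h\Lambda)\le4\sqrt M\,r_s+\Lambda/2$. □

### 4.3 Completing the Proof

By (8) and (10),

$$F:=\sum_t\eta\gamma^{-t}\|f^t\|\le208h\sqrt M\le\alpha/2.$$

Since $Hv_1=0$, we have $|\langle y^t,v_1\rangle|\ge\alpha-F\ge\alpha/2$. On $v_1^\perp$ the matrix $I-\eta H$ has norm at most $\gamma$, so

$$\|y^t_\perp\|\le\gamma^t(1+F/\gamma)\le2\gamma^t. \tag{11}$$

Now (4) follows from $\mathcal E_t\le\|y_\perp^t\|^2/\langle y^t,v_1\rangle^2$. □

## 5 PROOF OF THEOREM 2

We construct an order that realizes the loss allowed in Section 4. It first pushes the overlap close to zero and then holds it there.

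We work in an invariant subspace

$$\mathcal V=\operatorname{span}(v_1)\oplus V_1\oplus\dots\oplus V_m,\qquad m\ge2,$$

where $H=\nu_jI$ on $V_j$ and $\nu_m\le1/2$. Let $\Pi_j$ be the projection onto $V_j$, and take $w^0\in\mathcal V$. The restriction of $A$ to $\mathcal V$ is split among $N_0<N$ *active* agents. The remaining *idle* agents hold the part of $A$ on $\mathcal V^\perp$. The iterates stay in $\mathcal V$, where the idle agents contribute nothing. We therefore restrict all matrices to $\mathcal V$, on which $A\succeq I/2$.

### 5.1 Expanding One Block

Divide time into blocks of even length $L$. For a set $S$ of active agents, a block has *type $S$* if:

1. its first $N_0$ steps visit the active agents in a fixed order;
2. the active agents visited in the $2N_0$ steps starting at its midpoint are exactly those in $S$;
3. any other visit to an active agent occurs in its last $N_0$ steps.

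Active agents then have delays below $L$, so Lemma 1 applies with $L$ in place of $T$. In this section we put

$$h=\eta L,\qquad\omega=h+N_0/L,$$

and assume that $\omega$ is below a small constant. Let $S_k$ be the type of block $k$, and let $B_S=\sum_{i\in S}B_i$. Write $w_k=w^{kL}$, $G_k=G^{kL}$, $\bar\delta_k=\delta_{kL}$ and $a_k=\langle w_k,v_1\rangle$. Note that $\langle G_k,v_1\rangle=a_k\bar\delta_k$.

**Lemma 3.** *Fix $\beta\in\{0,1/2\}$ and let $Z_k=B_{S_k}-\beta A$. Then $w_{k+1}$ is a positive multiple of*

$$\Gamma_kw_k+\tfrac14h^2Z_kG_k+O(\omega h^2\|G_k\|). \tag{12}$$

*Here $\Gamma_k$ is a polynomial in $H$ whose value at each eigenvalue $\mu$ lies in $[1-2h\mu,\,1-h\mu/2]$.*

The proof is in Appendix A.2. Define $x_0=w^0$ and $\rho_k=\|x_k\|$, and let $x_{k+1}$ be $\rho_k$ times the vector (12). Then $x_k=\rho_kw_k$, and $\zeta_k=x_{k+1}-\Gamma_kx_k$ satisfies $\|\zeta_k\|\le h^2\rho_k\|G_k\|$.

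Since $\|\Gamma_kw_k\|^2\le w_k^\top\Gamma_kw_k\le1-h\bar\delta_k/2$, we have $\rho_{k+1}\le\rho_k(1-h\bar\delta_k/4)+\|\zeta_k\|$. Hence, for every horizon $K$,

$$D:=\sum_{k<K}h\rho_k\bar\delta_k\le4+4h\sum_{k<K}h\rho_k\|G_k\|. \tag{13}$$

### 5.2 Holding the Overlap Near Zero

Let $b_S=(B_Sv_1)_\perp$. Suppose we have a family of types for which $\{b_S\}$ is closed under negation and, for some $\kappa\in(0,1]$,

$$\varphi(x):=\max_S\langle b_S,x\rangle\ge\kappa\|x_\perp\|\quad\text{for all }x\in\mathcal V. \tag{14}$$

Then $\varphi$ is a seminorm with $\varphi(x)\le\|x\|$. The *greedy order* chooses $S_k$ so that $\langle b_{S_k},G_k\rangle=-\operatorname{sgn}(a_k)\varphi(G_k)$, where $\operatorname{sgn}(0)=1$. By (12),

$$\frac{\langle x_{k+1},v_1\rangle}{\rho_k}=a_k\Big(1+\frac{h^2}4\bar\delta_k\,v_1^\top Z_kv_1\Big)-\frac{h^2}4\operatorname{sgn}(a_k)\varphi(G_k)+O(\omega h^2\|G_k\|). \tag{15}$$

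**Lemma 4.** *Let $\omega\le c\kappa$ and $a_0\ge0$. Under the greedy order, $G^t\to0$. Moreover, either $a_k>0$ for all $k$, or $\langle w^t,v_1\rangle\to0$.*

*Proof.* The iterates are unit vectors and $(H-\delta_tI)w^t=-G^t$. So (6) gives

$$\delta_{t+1}-\delta_t=-2\langle w^{t+1}-w^t,G^t\rangle+O(\|w^{t+1}-w^t\|^2)\le-\eta\|G^t\|^2.$$

As $\delta_t\ge0$, it follows that $G^t\to0$.

If $a_k>h^2\|G_k\|$, then (15) gives $a_{k+1}>0$. Thus, unless all $a_k$ are positive, some $k$ satisfies

$$|a_k|\le h^2\|G_k\|. \tag{16}$$

We show that (16) persists. It implies $\|(G_k)_\perp\|\ge\|G_k\|/2$, so $\kappa\|G_k\|/2\le\varphi(G_k)\le\|G_k\|$. The first two terms of (15) have opposite signs. The absolute value of (15) is therefore at most $(1-\kappa/8+O(\omega))h^2\|G_k\|$.

The vector (12) has norm $1+O(h)$, and $\|G_{k+1}\|\ge(1-O(h))\|G_k\|$ by (6). Since $h\le\omega\le c\kappa$, inequality (16) holds at $k+1$. Hence $a_k\to0$, and (6) extends this to the times inside the blocks. □

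### 5.3 Exhausting the Overlap

Kashin (1977) proved that for every $\ell$, the space $\mathbb R^{2\ell}$ has an $\ell$-dimensional subspace on which $\|x\|_1\ge c\sqrt{2\ell}\,\|x\|$. Take $\ell=\dim\mathcal V-1$ and map $v_1^\perp\cap\mathcal V$ isometrically onto this subspace. The rescaled coordinate functionals are vectors $q_1,\dots,q_{2\ell}\perp v_1$ with

$$\frac1{2\ell}\sum_iq_iq_i^\top=I-v_1v_1^\top,\qquad\frac1{2\ell}\sum_i|\langle q_i,x\rangle|\ge c\|x_\perp\|.$$

We use $N_0=4\ell$ active agents $(i,\pm)$ holding

$$B_{i,\pm}=\frac1{4\ell}(v_1\pm A^{1/2}q_i)(v_1\pm A^{1/2}q_i)^\top.$$

These matrices sum to $A$. The types are the sets $S=\{(i,\sigma_i):i\le2\ell\}$ for sign vectors $\sigma$. They satisfy

$$B_S=\tfrac12A+v_1b_S^\top+b_Sv_1^\top,\qquad b_S=\frac1{4\ell}\sum_i\sigma_iA^{1/2}q_i.$$

Since $A\succeq I/2$, condition (14) holds with a universal $\kappa$. We apply Lemma 3 with $\beta=1/2$, so that $Z_k=v_1b_{S_k}^\top+b_{S_k}v_1^\top$. This form lets the order change the overlap while barely disturbing the other coordinates.

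**Lemma 5.** *Suppose that $\omega\le c$, that $|\langle w^0,v_1\rangle|\le ch\sqrt m$, and that $\|\Pi_jw^0\|\ge1/(2\sqrt m)$ for all $j$. Then the greedy order gives $\langle w^t,v_1\rangle\to0$.*

*Proof.* Iteration (2) commutes with $w\mapsto-w$, so we may assume $a_0\ge0$. By Lemma 4, it suffices to rule out that $a_k>0$ for all $k$. Assume that this holds. We bound

$$P=\sum_{k<K}h\rho_k\|(G_k)_\perp\|$$

from both sides.

*Upper bound.* We have $\|G_k\|\le\|(G_k)_\perp\|+\bar\delta_k$, so (13) gives $D\le8+8hP$. Since $v_1^\top Z_kv_1=0$, multiplying (15) by $\rho_k$ and summing gives

$$0<\langle x_K,v_1\rangle\le a_0-\tfrac14\kappa hP+O(\omega h(P+D)).$$

Thus, uniformly in $K$,

$$P\le C(a_0/h+\omega). \tag{17}$$

In particular, $hP=O(1)$ and $D=O(1)$. Since $(Z_kG_k)_\perp=a_k\bar\delta_kb_{S_k}$, we also obtain

$$\sum_{k<K}\|(\zeta_k)_\perp\|\le hD+O(\omega h(P+D))=O(\omega).$$

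*Lower bound.* Put $c_0=e^{-3}/4$, and call $j$ *good* if $\sum_k\|\Pi_j\zeta_k\|\le c_0/\sqrt m$. By the last display, $\sum_{j,k}\|\Pi_j\zeta_k\|=O(\omega\sqrt m)$. So more than half of the indices are good. For good $j$ and $k\le1/(h\nu_j)$,

$$\|\Pi_jx_k\|\ge\frac{(1-2h\nu_j)^k}{2\sqrt m}-\frac{c_0}{\sqrt m}\ge\frac{c_0}{\sqrt m}.$$

Consider the windows

$$I_j=\{k\in\mathbb N:\ 1/(2h\nu_j)<k\le1/(h\nu_j)\}.$$

They are disjoint because $\nu_{j+1}\ge2\nu_j$, and $|I_j|\ge1/(4h\nu_j)$.

Let $j_0$ be the smallest good index, let $j>j_0$ be good, and let $k\in I_j$. One of $|\bar\delta_k-\nu_j|$ and $|\bar\delta_k-\nu_{j_0}|$ is at least $\nu_j/4$. As $\rho_kG_k=(\bar\delta_kI-H)x_k$, it follows that

$$\rho_k\|(G_k)_\perp\|\ge c_0\nu_j/(4\sqrt m).$$

There are at least $\lfloor m/2\rfloor\ge m/3$ such indices $j$. Summing over their windows gives $P\ge c_0\sqrt m/48$ for large $K$. This contradicts (17) when $c$ is small. □

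To finish the proof of Theorem 2, let $m=M-1$. Let $V_j$ be spanned by a unit eigenvector $u_j$ with gap $\nu_j$, and take

$$w^0=\alpha v_1+\sqrt{(1-\alpha^2)/m}\,\sum_{j=1}^mu_j. \tag{18}$$

Set $L=2N$. The first epoch of a block visits the active agents and then the idle ones. The second visits $S$, then the idle agents, and then the remaining active agents. This is a block of type $S$, and both epochs are permutations.

As $N_0=4m$, the hypotheses of Theorem 2 imply those of Lemma 5. Thus $G^t\to0$ and $\langle w^t,v_1\rangle\to0$, so every limit point lies in the finite set $\{\pm u_j\}$. Since $w^{t+1}-w^t\to0$, the sequence converges. □

## 6 PROOF OF THEOREM 3

### 6.1 Bounding the Loss of Overlap

Number the agents along the ring. Define $b_p=(B_1+\dots+B_p)v_1$ for $0\le p\le N$, and the seminorm $\|x\|_*=\max_p|\langle b_p,x\rangle|$. Paths are much shorter in this seminorm.

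**Lemma 6.** *Under the hypotheses of Lemma 2, every $x$ satisfies*

$$\sum_{t\ge0}\eta\|H(I-\eta H)^tx\|_*\le(5+\log_2M)\|x\|.$$

The proof is in Appendix A.3. We now prove part (i), with $h=\eta T$. For small $c$ we have $h\sqrt M\le1/416$, so $F\le1/2$ and (11) holds. By symmetry, assume $Y_0\ge\alpha$, where $Y_t=\langle y^t,v_1\rangle$. It suffices to prove $|Y_t-Y_0|\le Y_0/2$ for all $t$. Suppose this holds for $t<K$.

For $0\le u<t$, the set $\{i:\tau_i(t)>u\}=\{j(u+1),\dots,j(t)\}$ is an arc. Hence $B(t,u)v_1$ is a signed sum of at most three of the vectors $b_p$. The formula for $J_B$, with $r_tG^t=\delta_ty^t-Hy^t$, gives

$$r_t|\langle v_1,J_{B(t,u)}G^t\rangle|\le3\|Hy^t\|_*+2r_t\delta_t+2Y_t\|G^t\|.$$

By (7) and (8),

$$|\langle f^t,v_1\rangle|\le Ch\big(\|Hy^t\|_*+r_t\delta_t+h\|Hy^t\|+Y_0\|G^t\|\big).$$

We multiply by $\eta$ and sum the four terms over $t<K$.

- Unrolling (8) and applying Lemma 6 gives $\sum\eta\|Hy^t\|_*\le(5+\log_2M)(1+F)$.
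- From $r_{t+1}\le r_t(1-\eta\delta_t/2)+\eta\|f^t\|$ we get $\sum\eta r_t\delta_t\le3$ and $r_t\le2$.
- By (10), $h\sum\eta\|Hy^t\|\le1$.
- For $t<K$, the norm $r_t$ lies in $[\alpha/2,2]$, which is covered by $O(\log(e/\alpha))$ dyadic intervals. Apply (10) from the first time that $r_t$ lies in a given interval. Since $\|G^t\|\le\|Hy^t\|/r_t$, the times belonging to that interval contribute at most $16\sqrt M$ to $\sum\eta\|G^t\|$.

Consequently,

$$|Y_K-Y_0|\le Ch\log(2M)+CY_0h\sqrt M\log(e/\alpha).$$

The function $x\log(e/x)$ increases on $(0,1]$, so $\alpha\log(e/\alpha)\le CM^{-1/2}\log(2M)$. With $h\le c\alpha/\log(2M)$, the right side above is at most $Y_0/2$. This completes the induction. □

### 6.2 Attaining the Bound

For part (ii), take $m=M-1$, the vectors $u_j$, and $w^0$ as in (18). We use the notation of Sections 5.1 and 5.2 with a different splitting. For $i\in\mathbb Z$, put

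$$q_i=\sum_{j=1}^m\frac{u_j}{\pi(j-i+1/2)}.$$

The doubly infinite matrix with entries $1/(\pi(j-i+1/2))$ is orthogonal. Indeed, up to a unimodular factor, it is the change of basis between the integer and half-integer Fourier bases of $L^2[0,2\pi]$. Thus $\sum_{i\in\mathbb Z}q_iq_i^\top=I-v_1v_1^\top$.

Keep only the $3m$ indices $-m<i\le2m$. The omitted terms have trace at most

$$2m\pi^{-2}\sum_{l\ge m}(l+1/2)^{-2}\le2/\pi^2<1/4.$$

Give agent $(i,\pm)$ the matrix

$$\tfrac14\big(v_1/\sqrt{3m}\pm q_i\big)\big(v_1/\sqrt{3m}\pm q_i\big)^\top.$$

These matrices sum to at most $I/2\preceq A$. One further agent $*$ holds the remainder, so $N_0=6m+1$. Place the active agents on an arc in the order

$$(1-m,+),\dots,(2m,+),\ *,\ (2m,-),\dots,(1-m,-).$$

The types are the sets $\{(i,+):i\le p\}$ and $\{(i,-):i\le p\}$. Their vectors $b_S$ are $\pm\hat b_p$, where

$$\hat b_p=\frac1{4\sqrt{3m}}\sum_{-m<i\le p}q_i.$$

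*The types can be realized.* Let $L\ge4N$ be the largest even integer at most $T$. In each block the token first makes one lap, starting with the active arc. It then walks through idle agents to the required end of the arc and waits. At the midpoint it enters the arc as far as index $p$ and leaves the same way. Finally, it walks through idle agents to the one just before the arc and waits. All delays are below $L$.

*Two properties of the vectors.* Some retained $q_i$ has $|\langle q_i,x\rangle|\ge\|x_\perp\|/(2\sqrt m)$. Taking differences of consecutive $\hat b_p$ gives (14) with $\kappa=c/m$. Our hypotheses give $\omega\le c\kappa$, so Lemma 4 applies. Also, for $p,j\in[m]$,

$$\langle\hat b_p,u_j\rangle\ge0,\qquad\langle\hat b_j,u_j\rangle\ge c\log m/\sqrt m. \tag{19}$$

To see this, consider $\sum_{l=j-p}^{j+m-1}(l+1/2)^{-1}$. Every negative term cancels a positive one, and for $p=j$ the sum is at least $\log m$.

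*The overlap cannot stay positive.* Apply Lemma 3 with $\beta=0$, and suppose that $a_k>0$ for all $k$. Summing a geometric series in each coordinate gives, for all $l$ and $x$,

$$\sum_{k\ge l}h\|H\Gamma_{k-1}\cdots\Gamma_lx\|\le2\sqrt m\|x\|.$$

Let $\Lambda=\sum_{k<K}h\|Hx_k\|$. Since $\|\zeta_k\|\le h^2\|Hx_k\|$, we have $\Lambda\le2\sqrt m(1+h\Lambda)$, and hence $\Lambda\le4\sqrt m$. The unperturbed sequence $\bar x_k=\Gamma_{k-1}\cdots\Gamma_0w^0$ therefore satisfies

$$\sum_{k<K}h\|H(x_k-\bar x_k)\|\le8hm=O(1).$$

Moreover, $D=O(1)$ by (13), and $\omega\Lambda=O(1)$. Multiply (15) by $\rho_k$, sum, and use

$$\varphi(\rho_kG_k)\ge\varphi(H\bar x_k)-\|H(x_k-\bar x_k)\|-\rho_k\bar\delta_k.$$

This yields

$$0<\alpha-\frac h4\sum_{k<K}h\,\varphi(H\bar x_k)+Ch.$$

All coordinates of $H\bar x_k$ along $u_1,\dots,u_m$ are nonnegative. For $k$ in the window $I_j$, the $j$-th is at least $c\nu_j/\sqrt m$. By (19), $\varphi(H\bar x_k)\ge c\nu_j\log m/m$ on $I_j$. Summing over the $m$ windows gives $\alpha>h(c\log m-C)$. This is impossible when $M\ge C$ and $h\ge C\alpha/\log M$ with $C$ large. By Lemma 4, $\langle w^t,v_1\rangle\to0$, so $\eta$ is not safe. □

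## 7 CONCLUSION & DISCUSSION

Under the conditions of Corollary 1, we have determined the step size limit and the worst-case complexity of IARG-PCA up to universal constants. The factor $\Delta^{-2}$ is unnecessary. What remains is a factor $\sqrt M/\alpha$, which the synchronous power method does not pay.

We did not optimize the constants, and the effect of $\sqrt M$ at overlap $1/\sqrt2$ is asymptotic. The lower bounds do not cover a fixed cyclic order or time-varying step sizes. The sharp limit on a ring for $\alpha>1/M$ also remains open.

## Appendix

## A MISSING PROOFS

### A.1 Proof of Lemma 1

For $0\preceq B\preceq I$ and base points in the unit ball, $\|J_B\|\le3$ and $J_B$ is $6$-Lipschitz in the base point. Since $z_B$ is linear in $B$, telescoping gives

$$e^s=-\sum_{u=(s-T)_+}^{s-1}\big(z_{B(s,u)}(w^{u+1})-z_{B(s,u)}(w^u)\big). \tag{20}$$

We prove (5) by induction, starting from $e^0=0$. Suppose it holds for all $u<t$. Then $\|g^u\|\le2\|G^u\|$, so

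$$\|w^{u+1}-w^u\|\le2\eta\|g^u\|\le4\eta\|G^u\|,\qquad\|G^{u+1}-G^u\|\le12\eta\|G^u\|. \tag{21}$$

For $(t-T)_+\le u<t$, it follows that $\|G^u\|\le(1-12\eta)^{-T}\|G^t\|\le2\|G^t\|$. Each of the at most $T$ terms in (20) for $e^t$ then has norm at most $24\eta\|G^t\|$. This proves (5), and so (21) holds at all times.

Iterating (21) gives the first part of (6). Since $G^s\perp w^s$,

$$\|w^s+\eta g^s\|^2=1+2\eta\langle w^s,e^s\rangle+\eta^2\|g^s\|^2=1+O(\eta h\|G^s\|). \tag{22}$$

Together with (5), this gives the second part of (6).

For $t\le s\le t+T$, all points in (20) are within $O(h)$ of $w^t$. By (6), each difference in (20) equals $\eta J_{B(s,u)}G^t+O(\eta h\|G^t\|)$. Summing proves (7). □

### A.2 Proof of Lemma 3

Write $w=w_k$, $G=G_k$, $S=S_k$ and $t_0=kL$. Take Jacobians at $w$, and let sums over $t$ run over the block.

Define $\hat w^{t_0}=w$ and $\hat w^{t+1}=\hat w^t+\eta\|\hat w^t\|g^t$. Then $\hat w^t$ is a positive multiple of $w^t$, and $\|\hat w^t\|=1+O(h^2)$ by (22). Hence

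$$\hat w^{t_0+L}=w+\eta\sum_t(G^t+e^t)+O(h^3\|G\|).$$

By (6), $G^t=G+\eta(t-t_0)J_AG+O(h^2\|G\|)$. Therefore

$$\eta\sum_tG^t=hG+\tfrac12h^2J_AG+O(\omega h^2\|G\|).$$

Next, $\sum_uB(t,u)=\sum_i(t-\tau_i(t))B_i$. In a block of type $S$,

$$\sum_t(t-\tau_i(t))=\begin{cases}L^2/4+O(N_0L),&i\in S,\\ L^2/2+O(N_0L),&i\text{ active},\ i\notin S.\end{cases}$$

For any real numbers $\xi_i$, positivity gives $\|\sum_i\xi_iB_i\|\le\max_i|\xi_i|$. So (7) yields

$$\eta\sum_te^t=-\tfrac12h^2J_AG+\tfrac14h^2J_{B_S}G+O(\omega h^2\|G\|).$$

Combining these expansions,

$$\hat w^{t_0+L}=w+hG+\tfrac14h^2J_{B_S}G+O(\omega h^2\|G\|).$$

The vector $J_{B_S}G-Z_kG$ is a combination of $w$, $G$ and $HG$ with bounded coefficients. Substitute $G=\bar\delta_kw-Hw$ into this combination and into $hG$. Then divide by the coefficient of $w$, which is $1+O(h)$. We obtain (12) with $\Gamma_k=I-\theta H+\theta'H^2$, where $\theta=h+O(h^2)$ and $\theta'=O(h^2)$. The bounds on $\Gamma_k$ follow for small $h$. □

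### A.3 Proof of Lemma 6

The numbers $s_p=\langle b_p,v_1\rangle$ are nondecreasing, with $s_0=0$ and $s_N=1$. Since $B^2\preceq B$ whenever $0\preceq B\preceq I$,

$$\|b_p-b_{p'}\|^2\le|s_p-s_{p'}|.$$

For $0\le j\le M$, let $p_j$ be the smallest $p$ with $s_p\ge j/M$. Every $b_p$ is within $M^{-1/2}$ of some $b_{p_j}$.

Each $b_{p_j}$ is a sum of increments of the sequence $(b_{p_l})_{l\le M}$ over dyadic index intervals, with at most one interval of each length. There are $Q=1+\lfloor\log_2M\rfloor$ lengths. For each length, the squared norms of the increments sum to at most $1$. By Cauchy–Schwarz, the numbers $\beta_k=\max_j|\langle b_{p_j},v_k\rangle|$ satisfy $\sum_k\beta_k^2\le Q^2$. Moreover, for all $x$,

$$\|x\|_*\le M^{-1/2}\|x\|+\sum_k\beta_k|\langle x,v_k\rangle|.$$

Apply this to $\eta H(I-\eta H)^tx$ and sum over $t$. The first term contributes at most $4\|x\|$ by (9). The second contributes at most $Q\|x\|$, because $\sum_t\eta\mu(1-\eta\mu)^t\le1$ for each eigenvalue $\mu$ of $H$. □

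### A.4 Proof of Corollary 1

*Steps with $C\alpha/\sqrt M\le\eta T\le4$.* Use the splitting and initial point of Theorem 2. Choose an even $L\in[c_1T,2c_1T]$, where $c_1$ is a small constant. Then $h\le8c_1$. For large $C$, the hypotheses of Lemma 5 hold.

Each block needs at most $2N_0$ visits to active agents, and we fill its other steps by cycling through the idle agents. Any $T$ consecutive steps contain $O(M/c_1)\le N$ active visits, and hence at least $N$ idle ones. So Assumption 2 holds, and $\eta$ is not safe.

*Steps with $\eta T>4$.* Give all the data to agent 1. If that agent is refreshed at $w$ and the stored gradient is then used for $l$ steps, the new iterate is a positive multiple of $w+\theta_lz_A(w)$. Here

$$\theta_0=0,\qquad\theta_{l+1}=\theta_l+\eta\sqrt{1+\theta_l^2\|z_A(w)\|^2}.$$

The ratio $\langle w,v_k\rangle/\langle w,v_1\rangle$ is thereby multiplied by

$$1-\frac{\theta_l(1-\lambda_k)}{1+\theta_l\,w^\top Hw}. \tag{23}$$

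Use a walk of period $T$ that visits every agent and visits agent 1 exactly at the multiples of $T$. Take $k=d$ and $l=T$. At $w=\pm v_1$, the factor (23) equals $1-\eta T(1-\lambda_d)<-1$.

In each period, the factor is a real-analytic function of $w^0$ on the sphere, and it is nonzero at $w^0=v_1$. For almost every $w^0$, the ratio therefore never vanishes at a multiple of $T$. If $\mathcal E_t\to0$, this nonzero ratio would tend to zero while eventually growing in modulus in every period. That is impossible, so $\eta$ is not safe.

*Iteration count.* The upper bound follows from Theorem 1. By the two cases above, every safe $\eta$ satisfies $\eta\le C\alpha/(T\sqrt M)$ and $\eta\le4/T\le1/10$.

Give all the data to agent 1, visit it at every second step, and cycle through the others in between. Start at $\alpha v_1+\sqrt{1-\alpha^2}\,v_2$. Since $\theta_1,\theta_2\le3\eta$, formula (23) gives

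$$\frac{\mathcal E_t}{1-\mathcal E_t}\ge\frac{(1-3\eta\Delta)^{2t}}{2\alpha^2}.$$

Thus $\mathcal E_t\le\epsilon\le1/4$ requires $t\ge c(\eta\Delta)^{-1}\log(1/(\alpha\epsilon))$. □

### A.5 Proof of Corollary 2

Take $\mathcal V=\mathbb R^d$ and $m=2$, with $V_1$ and $V_2$ the two non-leading eigenspaces. By Markov's inequality, $|\langle w^0,v_1\rangle|\le5/\sqrt d$ with probability at least $0.96$. Each $\|\Pi_jw^0\|^2$ tends to $1/2$ in probability as $d\to\infty$. For large $d$, both therefore exceed $1/8$ with probability at least $0.96$. When both events hold, Lemma 5 applies with $N_0=4(d-1)$ and $L=2N$. The blocks are realized by the reshuffling described after (18). □
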